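# A Short Proof of Strong Convergence for a Hybrid Relaxed Extragradient Scheme with a Countable Family of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Guo, and Su (2012) gave a strong convergence theorem for a viscosity scheme in a real Hilbert space. The scheme approximates a common solution of a monotone equilibrium problem, a system of two inverse-strongly monotone variational inequalities, and countably many nonexpansive fixed-point problems, provided that one exists. We prove their theorem in full from one estimate and one weakly convergent subsequence. The proof needs no preliminary bound on the iterates, no asymptotic regularity, no auxiliary lemma on real sequences, and no division into cases. With the other hypotheses unchanged, it also allows every contraction coefficient below 1, removes both bounded-variation conditions, and replaces the lower bound on the mixing parameters $\sigma_n$ by $\sum\alpha_n\sigma_n=\infty$, where $\alpha_n\to0$ are the viscosity parameters.

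## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For a bifunction $F:C\times C\to\mathbb R$, the *equilibrium problem* asks for a point of

$$
\mathrm{EP}(F)=\{x\in C: F(x,y)\ge0\ \text{for all } y\in C\}. \tag{1.1}
$$

We work under the usual conditions [1, 2], imposed for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\to0^+}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

A self-mapping of $C$ is *nonexpansive* if it is 1-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $0\le\rho<1$. We write $\mathrm{Fix}(T)$ for the fixed-point set of $T$. For $\alpha>0$, we call $A:C\to H$ *$\alpha$-inverse-strongly monotone* when

$$
\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C. \tag{1.2}
$$

Two mappings $A,B:C\to H$ and two constants $\lambda,\mu>0$ define a *general system of variational inequalities* in the unknown $(x^*,y^*)\in C\times C$:

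$$
\begin{aligned}
\langle\lambda Ay^*+x^*-y^*,x-x^*\rangle&\ge0,\quad\forall x\in C,\\
\langle\mu Bx^*+y^*-x^*,x-y^*\rangle&\ge0,\quad\forall x\in C.
\end{aligned} \tag{1.3}
$$

The case $A=B$ is due to Verma [3]. Ceng et al. [4] treated (1.3) by a relaxed extragradient method, and their theorem received a short proof in [5]. Related schemes were studied by W. Kumam and P. Kumam [6] and by Yao et al. [7]. Using Moudafi's viscosity method [8], Dong, Guo, and Su [9] combined (1.1), (1.3), and a countable family of nonexpansive mappings in the scheme (3.1) below. Their convergence proof has seven steps and rests on first showing that $\|x_{n+1}-x_n\|\to0$.

For related iterations, that limit can be bypassed with the sequence lemmas of Maingé [10] or Saejung and Yotkaew [11]. For instance, Aoyama and Toyoda [12] treat Halpern and viscosity iterations for strongly nonexpansive sequences. They bound the iterates, apply Maingé's lemma and then Xu's lemma [13], and finally pass from a constant anchor to contractions. Barros et al. [14] use another sequence lemma for Halpern iterations in $\mathbb R^n$. In [12, 14] the anchor enters last in each iteration, whereas in (3.1) it lies inside the mappings $T_i$. Very recently, Sulaver [15] studied the same three problems with a different scheme, based on $W$-mappings. That work also uses a componentwise descent inequality and lets the equilibrium parameters vary freely above a positive constant.

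The purpose of this paper is a short direct proof of [9, Theorem 3.1]. The closest earlier technique is to absorb the residuals into the error term of Xu's lemma, as is done in work on split problems (see, e.g., [16]). We borrow this idea and put half of the gain from the contraction into that term as well. Then, at any index where the desired decay fails, a single inequality bounds the iterate, makes the residuals small, and separates the iterate from the solution set. Weak compactness shows that there are only finitely many such indices.

## 2. Preliminaries

For a nonempty closed convex set $D\subset H$, the metric projection $P_D$ is nonexpansive, and a point $q\in D$ satisfies

$$
q=P_Dx\iff\langle x-q,y-q\rangle\le0,\quad\forall y\in D. \tag{2.1}
$$

Expanding squares gives

$$
\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle \tag{2.2}
$$

and, for finitely many weights $\tau_j\ge0$ with sum 1,

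$$
\Big\|\sum_j\tau_jb_j\Big\|^2=\sum_j\tau_j\|b_j\|^2-\sum_{j<k}\tau_j\tau_k\|b_j-b_k\|^2. \tag{2.3}
$$

We also use Banach's contraction principle and two textbook facts: bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. By the latter, convex lower semicontinuous functions on $C$ are weakly lower semicontinuous.

In this section, $F$ satisfies (A1)–(A4), the mappings $A,B:C\to H$ are $\alpha$- and $\beta$-inverse-strongly monotone, $\lambda\in(0,2\alpha)$, $\mu\in(0,2\beta)$, and $T_1,T_2,\ldots:C\to C$ are nonexpansive. As in [9], put

$$
G=P_C(I-\lambda A)P_C(I-\mu B),\qquad
\Omega=\bigcap_{i=1}^\infty\mathrm{Fix}(T_i)\cap\mathrm{EP}(F)\cap\mathrm{Fix}(G). \tag{2.4}
$$

The first lemma is the standard telescoping estimate for a composition of averaged mappings (compare [17]).

**Lemma 2.1.** *The mapping $G$ is nonexpansive. Moreover, there is $c>0$, depending only on $\alpha,\beta,\lambda,\mu$, with the following property. If $p\in\Omega$, $s>0$, and $x,u\in C$ satisfy $F(u,p)+s^{-1}\langle p-u,u-x\rangle\ge0$, then*

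$$
\|Gu-p\|^2\le\|x-p\|^2-c\big(\|x-u\|^2+\|u-Gu\|^2\big). \tag{2.5}
$$

*Proof.* Let $m=\min\{1,\alpha/\lambda,\beta/\mu\}>1/2$. For any $u,p\in C$, set $d_1=u-p$. Apply $I-\mu B$, $P_C$, $I-\lambda A$, $P_C$ successively to both $u$ and $p$, and call the resulting differences $d_2,d_3,d_4,d_5$. Thus $d_5=Gu-Gp$. For $2\le j\le5$,

$$
\langle d_{j-1},d_{j-1}-d_j\rangle\ge m\|d_{j-1}-d_j\|^2. \tag{2.6}
$$

For $j=2,4$, this follows from (1.2) for $B$ and $A$. For $j=3,5$, adding two instances of (2.1) gives $\langle d_j,d_{j-1}-d_j\rangle\ge0$, which implies (2.6). An equivalent form of (2.6) is

$$
\|d_j\|^2\le\|d_{j-1}\|^2-(2m-1)\|d_{j-1}-d_j\|^2. \tag{2.7}
$$

Hence $\|d_5\|\le\|d_1\|$, so $G$ is nonexpansive.

Now take $p,s,x,u$ as in the statement and put $d_0=x-p$. By (A2),

$$
\langle d_1,d_0-d_1\rangle\ge-sF(u,p)\ge sF(p,u)\ge0,
$$

so (2.6) and (2.7) hold for $j=1$ too. Sum (2.7) over $1\le j\le5$. Since $Gp=p$, we have $d_5=Gu-p$ and

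$$
\|u-Gu\|^2=\|d_1-d_5\|^2\le4\sum_{j=2}^5\|d_{j-1}-d_j\|^2.
$$

This gives (2.5) with $c=(2m-1)/4$. $\square$

The second lemma describes $\Omega$ by convex inequalities. It combines Minty's classical argument (see [1]) with the description of fixed points as attractive points in the sense of Takahashi and Takeuchi [18].

**Lemma 2.2.** *A point $q\in C$ lies in $\Omega$ if and only if, for all $y\in C$ and $S\in\{G,T_1,T_2,\ldots\}$,*

$$
F(y,q)\le0\quad\text{and}\quad\varphi_{S,y}(q):=\|Sy-q\|^2-\|y-q\|^2\le0. \tag{2.8}
$$

*Each $\varphi_{S,y}$ is continuous and affine, and $\Omega$ is closed and convex.*

*Proof.* If $q\in\Omega$, then (2.8) follows from (A2) and nonexpansiveness. Conversely, assume (2.8). Taking $y=q$ gives $Sq=q$. For $y\in C$ and $0<t\le1$, put $q_t=ty+(1-t)q$. By (A1) and (A4),

$$
0=F(q_t,q_t)\le tF(q_t,y)+(1-t)F(q_t,q)\le tF(q_t,y).
$$

Dividing by $t$ and using (A3) gives $F(q,y)\ge0$. Thus $q\in\Omega$.

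The terms $\|q\|^2$ cancel in $\varphi_{S,y}(q)$, so this function is continuous and affine. Together with (A4), this shows that (2.8) defines a closed convex subset of $C$. $\square$

## 3. Main Results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Suppose that $F$ satisfies (A1)–(A4), that $A,B:C\to H$ are $\alpha$- and $\beta$-inverse-strongly monotone, and that $\lambda\in(0,2\alpha)$, $\mu\in(0,2\beta)$. Let $T_1,T_2,\ldots:C\to C$ be nonexpansive, and assume that the set $\Omega$ in (2.4) is nonempty. Let $f:C\to C$ be a $\rho$-contraction, $0\le\rho<1$. Consider sequences in $C$ satisfying, for $n\ge1$,*

$$
\begin{gathered}
F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
z_n=P_C(u_n-\mu Bu_n),\qquad v_n=P_C(z_n-\lambda Az_n),\\
y_n=\alpha_nf(x_n)+(1-\alpha_n)v_n,\\
x_{n+1}=\beta_nx_n+\sigma_n\sum_{i=1}^n(\beta_{i-1}-\beta_i)T_iy_n+(1-\beta_n)(1-\sigma_n)v_n,
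\end{gathered} \tag{3.1}
$$

*where $\alpha_n,\beta_n,\sigma_n\in[0,1]$ and*

- (i) *$1=\beta_0>\beta_1>\beta_2>\cdots$ and $\inf_n\beta_n>0$;*
- (ii) *$\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n\sigma_n=\infty$;*
- (iii) *$\inf_nr_n>0$.*

*Then $\{x_n\}$ converges in norm to the unique point $x^*$ with $x^*=P_\Omega f(x^*)$. With $y^*=P_C(x^*-\mu Bx^*)$, the pair $(x^*,y^*)$ solves (1.3).*

Under (A1)–(A4), the first line of (3.1) has exactly one solution $u_n\in C$ for each $x_n\in H$ and $r_n>0$ [1, 2]. So the scheme can be started at any $x_1\in C$. The proof does not use this fact.

*Proof.* By Lemma 2.2, $P_\Omega f$ is a well-defined contraction of $C$, so it has a unique fixed point $x^*$. Since $Gx^*=x^*$, we have $x^*=P_C(y^*-\lambda Ay^*)$. By (2.1), this equation and the definition of $y^*$ are exactly (1.3). For $h=f(x^*)-x^*$, (2.1) also gives

$$
\langle h,q-x^*\rangle\le0,\quad\forall q\in\Omega. \tag{3.2}
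$$

Write

$$
a_n=\|x_n-x^*\|^2,\qquad\theta=\frac{1-\rho^2}{2},\qquad t_n=\sigma_n(1-\beta_n),\qquad w_i=\beta_{i-1}-\beta_i>0.
$$

With $c$ from Lemma 2.1, collect the residuals in

$$
R_n=c(1-\alpha_n)\big(\|x_n-u_n\|^2+\|u_n-v_n\|^2\big)+\beta_n\sum_{i=1}^nw_i\|x_n-T_iy_n\|^2. \tag{3.3}
$$

*Step 1. For every $n$,*

$$
a_{n+1}\le(1-2\theta\alpha_nt_n)a_n+t_n\big(2\alpha_n\langle h,y_n-x^*\rangle-R_n\big). \tag{3.4}
$$

Since $v_n=Gu_n$, Lemma 2.1 applies, and in particular $\|v_n-x^*\|^2\le a_n$. Decompose

$$
y_n-x^*=\big[\alpha_n(f(x_n)-f(x^*))+(1-\alpha_n)(v_n-x^*)\big]+\alpha_nh. \tag{3.5}
$$

By (2.2), convexity of $\|\cdot\|^2$, and (2.5),

$$
\begin{aligned}
\|y_n-x^*\|^2&\le\alpha_n\rho^2a_n+(1-\alpha_n)\|v_n-x^*\|^2+2\alpha_n\langle h,y_n-x^*\rangle\\
&\le(1-2\theta\alpha_n)a_n+2\alpha_n\langle h,y_n-x^*\rangle-c(1-\alpha_n)\big(\|x_n-u_n\|^2+\|u_n-v_n\|^2\big).
\end{aligned} \tag{3.6}
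$$

As $\sum_{i=1}^nw_i=1-\beta_n$, the last line of (3.1) is a convex combination in which the points $T_iy_n$ have total weight $t_n$. Apply (2.3) to $x_{n+1}-x^*$, keeping only those subtracted terms that pair $x_n$ with some $T_iy_n$. Using $\|T_iy_n-x^*\|\le\|y_n-x^*\|$ and $\|v_n-x^*\|^2\le a_n$, we get

$$
a_{n+1}\le(1-t_n)a_n+t_n\|y_n-x^*\|^2-\sigma_n\beta_n\sum_{i=1}^nw_i\|x_n-T_iy_n\|^2.
$$

Inserting (3.6) and using $\sigma_n\ge t_n$ yields (3.4).

*Step 2. For each $\varepsilon>0$ and all sufficiently large $n$,*

$$
a_{n+1}-\varepsilon\le(1-\theta\alpha_nt_n)(a_n-\varepsilon). \tag{3.7}
$$

Suppose that (3.7) fails on an infinite set $K$ of indices. By (3.4), its left side minus its right side is at most

$$
t_n\Big[\alpha_n\big(2\langle h,y_n-x^*\rangle-\theta a_n-\theta\varepsilon\big)-R_n\Big].
$$

For $n\in K$ this is positive. Since $t_n,R_n\ge0$, it follows that $\alpha_n>0$ and

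$$
\theta\varepsilon+\theta a_n+\frac{R_n}{\alpha_n}<2\langle h,y_n-x^*\rangle\le2\|h\|\big(\sqrt{a_n}+\|h\|\big),\quad n\in K, \tag{3.8}
$$

where the last inequality comes from (3.5). In the rest of this step, $n$ runs through $K$.

Comparing $a_n$ with $\sqrt{a_n}$ in (3.8) shows that $a_n$ is bounded. Hence so are $x_n$, $v_n$, $f(x_n)$, and $R_n/\alpha_n$. Since $\alpha_n\to0$, we get $R_n\to0$ and $y_n-v_n=\alpha_n(f(x_n)-v_n)\to0$. By (3.3) and (i), for each fixed $i$,

$$
u_n-x_n\to0,\qquad Gu_n-x_n\to0,\qquad y_n-x_n\to0,\qquad T_iy_n-x_n\to0. \tag{3.9}
$$

After passing to an infinite subset of $K$, the points $x_n$ converge weakly to some $q\in C$. So do $u_n$ and $y_n$.

We check that $q$ satisfies (2.8). Fix $y\in C$. By (A4), (A2), (3.1), and (iii),

$$
F(y,q)\le\liminf F(y,u_n)\le\lim\frac1{r_n}\langle y-u_n,u_n-x_n\rangle=0.
$$

Put $s_n=u_n$ if $S=G$, and $s_n=y_n$ if $S=T_i$. By nonexpansiveness and (3.9),

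$$
\|Sy-x_n\|\le\|y-s_n\|+\|Ss_n-x_n\|\le\|y-x_n\|+o(1).
$$

As $x_n$ is bounded and $\varphi_{S,y}$ is continuous and affine, $\varphi_{S,y}(q)=\lim\varphi_{S,y}(x_n)\le0$. Thus $q\in\Omega$ by Lemma 2.2. But (3.8) gives $0<\theta\varepsilon\le2\langle h,q-x^*\rangle$, contradicting (3.2).

*Step 3. $x_n\to x^*$.*

Fix $\varepsilon>0$, and let (3.7) hold for all $n\ge N$. The factors $1-\theta\alpha_nt_n$ lie in $[1/2,1]$, so iteration gives

$$
a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{k=N}^n(1-\theta\alpha_kt_k).
$$

The product tends to 0 because $\sum\alpha_kt_k\ge(1-\beta_1)\sum\alpha_k\sigma_k=\infty$. Hence $\limsup a_n\le\varepsilon$ for every $\varepsilon>0$. $\square$

**Corollary 3.2** (Dong, Guo, and Su [9, Theorem 3.1]). *In the setting of Theorem 3.1, let $\rho\in(0,1/2)$ and replace (i)–(iii) by the following conditions:*

- (a) *$\beta_0=1$, $\{\beta_n\}_{n\ge0}$ is strictly decreasing, and $0<\liminf\beta_n\le\limsup\beta_n<1$;*
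- (b) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- (c) *$\sigma_n>1/(2(1-\rho))$ and $\sum|\sigma_n-\sigma_{n-1}|<\infty$;*
- (d) *$r_n>r$ for some $r>0$, and $\sum|r_n-r_{n-1}|<\infty$.*

*Then the conclusions of Theorem 3.1 hold.*

*Proof.* Conditions (a) and (d) imply (i) and (iii). By (c), $\inf\sigma_n>0$, so (b) implies (ii). $\square$

The bound in (c) is printed in [9] as $1/2(1-\rho)$. The same proof covers the reading $(1-\rho)/2$. For a single mapping, $\{\beta_n\}$ need not be monotone, and we also recover [9, Corollary 3.2].

**Corollary 3.3.** *In Theorem 3.1, let every $T_i$ equal one nonexpansive mapping $T$. Replace (i) by $0<\liminf\beta_n\le\limsup\beta_n<1$, and the last line of (3.1) by*

$$
x_{n+1}=\beta_nx_n+\sigma_n(1-\beta_n)Ty_n+(1-\beta_n)(1-\sigma_n)v_n.
$$

*Then the same conclusions hold.*

*Proof.* Replace each weighted sum over $i$ in the proof by a single term of weight $1-\beta_n$. Step 1 is unchanged. The last term of $R_n$ becomes $\beta_n(1-\beta_n)\|x_n-Ty_n\|^2$, and $\liminf\beta_n(1-\beta_n)>0$, so Step 2 holds. Finally, $\limsup\beta_n<1$ and (ii) give $\sum\alpha_nt_n=\infty$, as Step 3 requires. $\square$

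*Remark 3.4.* The divergence condition in (ii) cannot be weakened. Take $C=H=\mathbb R$, $F=0$, $A=B=0$, $T_i=I$, $f=0$, and $x_1\ne0$. Then $x^*=0$ and $x_{n+1}=(1-\alpha_nt_n)x_n$. Under (i) all these factors are positive, so $x_n\to0$ if and only if $\sum\alpha_n\sigma_n=\infty$.

*Remark 3.5.* The estimate of $\|y_n-y_{n-1}\|$ in [9, (3.9)] omits the contribution of $(\alpha_n-\alpha_{n-1})(f(x_{n-1})-v_{n-1})$, and (b) does not imply $\sum|\alpha_n-\alpha_{n-1}|<\infty$. The proof above never estimates differences of consecutive iterates, so it establishes the theorem of [9] without any additional hypothesis.
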